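# AlphaBeta is exponentially slower than Scout: its exact worst-case branching factor under imperfect move ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical random model of game-trees, and in the forward model of Boige, Boumaza and Scherrer, AlphaBeta has the same branching factor as the hardest null-window test. We show that this agreement fails in general. For every probabilistic move ordering, we determine the worst-case expected complexity of AlphaBeta on real-valued trees up to a constant factor. Its branching factor strictly exceeds that of Scout, unless the best move is always searched first or always last. Under uniformly random ordering it is an explicit algebraic number. It equals 1.774 on binary trees, against the optimal 1.686, and $b/2+13/6+o(1)$ for large degree $b$, where the previous upper bound was $b/2+\ln b+O(1)$. We also build trees on which AlphaBeta has this worst possible branching factor while bisection, and Scout for $b\ge7$, have the best possible one, $\sqrt b$. Finally, an exponential gap appears without any adversary: in forward games whose losses are mildly discounted by $\gamma$, AlphaBeta's branching factor is exactly $1/\gamma$ times that of a test.

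## 1 Introduction

We study two-player zero-sum games given by complete trees of height $h$ and degree $b\ge2$. An algorithm must compute the root value, and it pays for each leaf it reads. The cost lies between about $b^{h/2}$ and $b^h$ [8], and its growth rate per level is called the branching factor.

Experiments have long favored algorithms built on null-window tests, such as Scout and its descendants, over plain AlphaBeta [3, 11, 12]. Branching factors have not reflected this preference. With independent leaves, AlphaBeta is already optimal [10]. Boige, Boumaza and Scherrer [2] introduced the *forward model* to obtain a more discriminating benchmark. They found numerically that AlphaBeta behaves like the brute-force method that tests every threshold, and so loses a constant factor to Scout. Yet they proved that its branching factor is again that of a single test. Can AlphaBeta lose more than a constant, and if so, how much?

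In this work we answer this question, for any random ordering of the moves.

- **The exact worst case (Theorems 5.3 and 5.4).** AlphaBeta's worst-case expected cost is $\Theta(\rho^h)$, where $\rho$ is given by a two-variable recursion. Scout's is $\Theta(r^h)$, and $\rho>r$ for every imperfect ordering. For uniform ordering we solve the recursion for every $b$.
- **The largest possible gap (Theorem 5.5).** On one family of trees, AlphaBeta has branching factor $\rho$ and bisection has branching factor $\sqrt b$. Neither number can be more extreme. For uniform ordering $\rho>b/2$, so the gap is nearly quadratic for large $b$.
- **An average-case gap (Theorem 6.1).** In a discounted version of the forward model, AlphaBeta loses exactly a factor $\Theta(\gamma^{-h})$.

The mechanism is the same in all three results. A test uses one threshold for the whole tree. AlphaBeta reads a leaf as soon as *some* threshold requires it, and different leaves can be required by different thresholds.

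## 2 Notations and background

**Game formalism.** We use the negamax convention. A node $u$ has a real value $x_u$ and children $u1,\dots,ub$. The *score* of move $j$ is $\sigma_j=-x_{uj}$. Children are indexed by *rank*, so that $x_u=\sigma_1\ge\dots\ge\sigma_b$, with ties broken in a fixed way.

**Move ordering.** Each node draws its search order independently from a law $\pi$ on the permutations of the ranks. A move is a *record* if it is searched before all moves of better rank. Put
$$a_j=\Pr[j\text{ is a record}],\qquad c_j=\Pr[j\text{ is searched before }1],\qquad H=\sum_j a_j,\qquad t=\sum_j c_j .$$
Thus $a_1=1$, $c_1=0$, $a_2=c_2$, and $a_j\le c_j$ for $j\geq2$. We assume throughout that the ordering is *imperfect*, meaning $0<t<b-1$. This excludes only the laws that put the best move always first or always last. Let $r$ be the positive root of
$$r^2=tr+b .$$
Since $1+t<b$, we have $H\le1+t<r<b$.

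The *uniform* ordering has $a_j=1/j$, $c_j=1/2$ for $j\ge2$, and $H=H_b=\sum_{j\le b}1/j$. It is equivalent to searching a randomly shuffled tree from left to right.

**Algorithms.**

- ALPHA-BETA is the usual procedure [8], called with the window $(-\infty,\infty)$.
- TEST$(u,s)$ decides whether $x_u>s$. It calls TEST$(uj,-s)$ on the children in order, and stops at the first score above $s$. Thresholds are chosen to avoid ties, by an infinitesimal shift $\delta$ if needed.
- SCOUT [9] evaluates the first child recursively. For each later child, it tests whether the score exceeds the best score so far, and evaluates the child recursively only in that case.
- TEST-BISECTION finds the root value by binary search with TEST.

During a test, write $s_u$ for the threshold at $u$; it changes sign at each level. Call $u$ *high* if $x_u>s_u$, and *low* otherwise. At a low node, the test visits all $b$ children, and they are high. At a high node, it visits some high children, which we call *misses*, and then exactly one low child. A test with no miss on a tree of height $m$ reads $b^{\lfloor m/2\rfloor}$ leaves if the root is high, and $b^{\lceil m/2\rceil}$ if it is low.

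**Complexity and branching factor.** We write $I_A(h)$ for the expected number of leaves read by $A$, and $r_A=\lim I_A(h)^{1/h}$. Implicit constants may depend on $b$, $\pi$ and the discount $\gamma$, but on nothing else unless stated.

**Windows.** Give every node, visited or not, a window $(\alpha_u,\beta_u)$. The root has $(-\infty,\infty)$. For a child $w$ of $u$, let $\alpha_w=-\beta_u$, and let $-\beta_w$ be the maximum of $\alpha_u$ and the scores of the siblings searched before $w$. Equivalently,
$$-s\in(\alpha_w,\beta_w)\iff s\in(\alpha_u,\beta_u)\text{ and every earlier sibling of }w\text{ has score}<s. \tag{1}$$
The following criterion is classical [1, 6, 8].

**Lemma 2.1.** *ALPHA-BETA visits $w$ if and only if $\alpha_w<\beta_w$. A test started at the root visits $w$ if and only if $s_w\in(\alpha_w,\beta_w)$.*

*Proof.* A call to ALPHA-BETA returns the true value if that value lies in its window, and otherwise a number on the same side of the window [8]. So the running lower bound at a visited node $u$ is the maximum of $\alpha_u$ and the scores already searched, and the loop stops when this maximum reaches $\beta_u$. The first claim follows by induction on depth. The second follows from (1) in the same way. ∎

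For a fixed tree, let $P_u(s)=\Pr[\alpha_u<s<\beta_u]$. The order at $u$ is independent of its window, so (1) gives
$$P_{uj}(-s)=P_u(s)\cdot\Pr[\,j\text{ is searched before all its siblings of score}\ge s\,]. \tag{2}$$

## 3 The nested model

Our extremal trees are generated from the root down, like the forward games of [2]. The new feature is that each subtree is reserved its own thresholds. Define
$$\Phi_j(p,q)=\big(\max(q,\;c_jp),\;a_jp\big),\qquad j=1,\dots,b. \tag{3}$$

Each node $u$ carries a value $x_u$, an open interval $I_u$ to the left of $x_u$, an open interval $J_u$ to its right, and two weights $(p_u,q_u)$. The root has value $0$, intervals $(-1,0)$ and $(0,1)$, and weights $(1,1)$. The children of $u$ are built as follows.

1. Cut $I_u$ into $2b-1$ equal open pieces, named from left to right $A_b,\dots,A_2,A_1,C_2,\dots,C_b$. Cut $J_u$ into $2b-1$ equal open pieces, and name $b$ of them $D_1,\dots,D_b$.
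2. Let $\sigma_1=x_u$. For $j\ge2$, let $\sigma_j$ be the right endpoint of $A_j$. Set $x_{uj}=-\sigma_j$.
3. Set $J_{uj}=-A_j$. Set $I_{uj}=-C_j$ if $j\ge2$ and $c_jp_u\ge q_u$, and $I_{uj}=-D_j$ otherwise.
4. Set $(p_{uj},q_{uj})=\Phi_j(p_u,q_u)$.

The model has a *period* $k\in\{1,2,\dots,\infty\}$. At depths $k,2k,\dots$, the smaller weight of each node is replaced by $0$ (in a tie, $q_u$ is replaced).

The assigned values satisfy the negamax equation, so they are the true values of the game. They are multiples of $(2b-1)^{-h}$ in $(-1,1)$.

**Lemma 3.1.** *In a nested game, $P_u\ge p_u$ on $I_u$ and $P_u\ge q_u$ on $J_u$. Hence ALPHA-BETA visits $u$ with probability at least $\max(p_u,q_u)$.*

*Proof.* We use induction on depth. The siblings of $j$ with score at least $s$ are $1,\dots,j-1$ if $s\in A_j$. There is only sibling $1$ if $s\in C_j$, and there is none if $s\in D_j$. The last factor in (2) is therefore $a_j$, $c_j$ and $1$, respectively. This gives (3). Lowering a weight preserves the claim. ∎

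## 4 A one-sided example: the digit game

A simpler game already shows the effect. In the *digit game* of height $h=2m$, the root player writes an $m$-digit number in base $b$, most significant digit first, and receives that number. The opponent has $b$ moves after each digit, none of which affects the payoff.

**Proposition 4.1.** *On the digit game, $I_{\rm AB}(h)\ge(bH)^{h/2}$. Every test, and SCOUT, have complexity $O(h\,b^{h/2})$.*

*Proof.* Consider a leaf of payoff $N$ at which every chosen digit is a record. At the root player's nodes, the earlier siblings are worth at most $N-1$ to that player. At the opponent's nodes, they are worth at least $N$. So the test at $N-\frac12$ visits this leaf, and by Lemma 2.1 so does ALPHA-BETA. The expected number of such leaves is $(bH)^m$.

Different digits lead to disjoint ranges of payoffs. For a fixed threshold, at most one digit therefore leads to payoffs on both sides of it, and the other subtrees contain no miss. The largest cost $\tau(m)$ of a test thus satisfies $\tau(m)\le b\,\tau(m-1)+b^{m+1}$, so $\tau(m)=O(mb^m)$.

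SCOUT evaluates only records at the root player's nodes, and only one child at the opponent's nodes. Its complexity is $O\big(\sum_{i\le m} H^i\,m\,b^{m-i}\big)=O(mb^m)$, because $H<b$. ∎

For $b=2$ and uniform ordering, $\sqrt{bH}=\sqrt3$ already exceeds $r\approx1.686$. The next section finds the true worst case.

## 5 Worst-case analysis of classic algorithms

### 5.1 Analysis of TEST

The following bound is the argument of Saks and Wigderson [13], written for a general ordering.

**Lemma 5.1.** *On any tree of height $m$, a test has expected cost at most $r^m$ if the root is high, and at most $(b/r)\,r^m$ if it is low.*

*Proof.* This holds for $m=0$. By induction, a low root costs at most $b\,r^{m-1}$. At a high root, every miss is searched before rank 1, so there are at most $t$ misses on average. The cost is at most $t\,r^{m-1}+b\,r^{m-2}=r^m$. ∎

Both full algorithms can be bounded in terms of tests. Call a node $w$ *exact* if $\alpha_w<x_w<\beta_w$, and let $R_d$ be the expected number of exact nodes at depth $d$. A *sibling test* is a call TEST$(w',x_w-\delta)$, where $w\ne w'$ are siblings.

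**Proposition 5.2.** *Consider a fixed or random tree. Suppose that every sibling test at depth $d$ has expected cost at most $\tau_{h-d}$, given the values down to depth $d$ and the orders above depth $d$. Then*
$$R_h\le I_{\rm AB}(h)\le b^{\lfloor h/2\rfloor}+(b-1)\sum_{d=1}^hR_d\,\tau_{h-d},\qquad 
I_{\rm SCOUT}(h)\le H^h+(b-1)\sum_{d=1}^hH^{d-1}\tau_{h-d}.$$

The proof is in Appendix A.1.

### 5.2 Analysis of ALPHA-BETA

**Complexity analysis.** Define functions of $p,q\ge0$ by
$$f_0(p,q)=\max(p,q),\qquad f_h(p,q)=\sum_{j=1}^bf_{h-1}\big(\Phi_j(p,q)\big),\qquad F_h=f_h(1,1). \tag{4}$$
By Lemma 3.1, the nested game with $k=\infty$ costs at least $F_h$. Our main result is that no tree costs more, up to a constant factor (proof in Appendix A.2).

**Theorem 5.3.** *For every $b\ge2$ and every imperfect ordering, the limit $\rho=\lim F_h^{1/h}$ exists, and*
$$\sup_{\text{trees of height }h}I_{\rm AB}(h)=\Theta(\rho^h).$$
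*Moreover $\rho>r$, and*
$$\sqrt{bH}\;\le\;\rho\;\le\;\frac{t+\sqrt{t^2+4bH}}2 .$$

The last bounds are informative for good orderings. If $t=o(\sqrt b)$, they give $\rho\sim\sqrt{bH}$, whereas $r\sim\sqrt b$. For example, take $b=36$ and a perfect ordering in which the two best moves are swapped with probability $0.1$. Then $r\approx6.05$, while $6.29<\rho<6.35$.

**Uniform ordering.** Here $r=(b-1+\sqrt{b^2+14b+1})/4$, and no zero-error algorithm has a smaller worst-case branching factor [13]. The recursion (4) reduces to at most seven states (proof in Appendix A.3).

**Theorem 5.4.** *Under uniform ordering with $b=2$, $\rho$ is the largest root of $2\rho^3-2\rho^2-5\rho+4=0$. For $b\ge3$, it is the unique solution $\rho>2$ of*
$$\rho=\frac{b-3}2+\frac b\rho+\frac{b-1}{2(\rho-1)}+\frac{(b-1)(6y+4)/\rho+(b-2)(4y+3)}{12y^2-6},\qquad y=\rho-\frac1\rho. \tag{5}$$
*As $b\to\infty$, $\rho=b/2+13/6+o(1)=r+2/3+o(1)$.*

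| $b$ | 2 | 3 | 4 | 10 | 36 |
|---|---|---|---|---|---|
| $r$ (SCOUT, optimal) | 1.686 | 2.303 | 2.886 | 6.131 | 19.360 |
| $\rho$ (ALPHA-BETA) | 1.774 | 2.457 | 3.082 | 6.470 | 19.878 |

On binary trees with $N$ leaves, randomized ALPHA-BETA thus reads $\Theta(N^{0.826\ldots})$ leaves in the worst case, against the optimal $\Theta(N^{0.753\ldots})$.

### 5.3 Analysis of SCOUT

The table compares two worst cases. On a single tree the gap can be far larger, because the trees that are hardest for ALPHA-BETA can be easy for every test (proof in Appendix A.4).

**Theorem 5.5.** *Fix $b\ge2$ and an imperfect ordering.*

1. *The worst-case complexity of SCOUT is $\Theta(r^h)$.*
2. *On the nested games of period $k=\lceil\sqrt h\,\rceil$,*
$$r_{\rm AB}=\rho\qquad\text{and}\qquad r_{\text{TEST-BISECTION}}=\sqrt b .$$
*On these games SCOUT has complexity at most $\max(\sqrt b,H)^{h+o(h)}$. In particular $r_{\rm SCOUT}=\sqrt b$ if $H\le\sqrt b$, which holds for uniform ordering when $b\ge7$.*

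The upper bounds use only two properties of SCOUT: it tests each child at most once, and it fully searches only records. They therefore also hold for the windowed SCOUT of [2], and for NegaScout and principal variation search [12].

## 6 Average-case analysis of discounted forward games

Fix $\gamma\in(0,1]$. In the *discounted forward model*, the root has value $0$. At a node of depth $d$ and value $x$, one uniformly chosen *special* child receives the value $-x$. Each other child receives $-x+\gamma^d\xi$, with independent standard exponential variables $\xi$. We call $\xi$ the *loss* of the move, and give the special move loss $0$. Moves are searched in uniform order.

This is the sampling rule of [2], with the level-dependent measure $e^{-v/\gamma^d}dv$ truncated to $v\ge-x$. Later mistakes simply matter less.

**Theorem 6.1.** *For every $b\ge2$ there is $\gamma_0<1$ with the following property. For each $\gamma\in(\gamma_0,1)$ there is $\lambda>\sqrt b$ such that every test at a threshold $s\neq0$ has complexity $\Theta(\lambda^h)$, with constants depending on $s$, while*
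$$I_{\rm AB}(h)=\Theta\big((\lambda/\gamma)^h\big).$$
*If $b\ge7$, then also $I_{\rm SCOUT}(h)=\Theta(\lambda^h)$, so that $r_{\rm AB}=r_{\rm SCOUT}/\gamma$.*

The proof is in Appendix A.5. At depth $h$ the game has resolution $\gamma^h$, so a unit interval contains about $\gamma^{-h}$ distinguishable thresholds. ALPHA-BETA costs as much as testing all of them. This is the brute-force behavior observed numerically in [2], but it now changes the branching factor.

## 7 Related works

The closest works concern uniform ordering. Saks and Wigderson [13] proved the lower bound $\Omega(r^h)$ for all zero-error algorithms, and matched it on real-valued trees. Their optimal variant of alpha-beta pruning works by a reduction to Boolean trees (see the account in [4]), as SCOUT does, so it is not the procedure analyzed here. For plain randomized ALPHA-BETA, Zhang [14] bounded the branching factor by $b/2+\ln b+O(1)$ and concluded that it is asymptotically optimal as $b\to\infty$. Theorem 5.4 gives the exact value for every $b$.

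To our knowledge, this exact value, the treatment of general orderings, and the separations in Theorems 5.5 and 6.1 are new. We claim no priority for the bare fact that ALPHA-BETA is suboptimal for some small degree, which Proposition 4.1 shows to be elementary.

Average-case analyses of independent leaves go back to [1, 6, 8, 9, 10]. The digit game is a one-sided version of the totally dependent trees of Knuth and Moore [8]. Our discounted games combine the forward model with the additive losses of Furtak and Buro [7]. The starting point of this paper was the inequality in [2] that bounds ALPHA-BETA by the sum of all tests.

## 8 Discussion and limitations

**Discussion.** The two bounds in Proposition 5.2 locate the difference between the algorithms. SCOUT starts tests below chains of records, whose number grows more slowly than the worst-case cost of a test. ALPHA-BETA in effect starts tests at every exact node, including exact nodes deep inside subtrees that only needed to be refuted. These can be exponentially more numerous than the leaves read by any single test.

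**Limitations.** An exponential gap requires exponentially many distinct leaf values. With $n$ values, Lemma 2.1 bounds ALPHA-BETA by a sum of $O(n)$ tests, in agreement with [2]. We assume that orders are independent across nodes, and we do not model transposition tables. For a general ordering, $\rho$ is a limit with explicit error bounds, given by (8) below, and we have no closed form. Theorem 6.1 gives no explicit $\gamma_0$, and does not cover SCOUT for $b\le6$.

## A Proof material

### A.1 Proof of Proposition 5.2

Exact nodes have nonempty windows, so $R_h\le I_{\rm AB}(h)$.

For a node $u$ of depth $d$, let $W_u=(-1)^d(\alpha_u,\beta_u)$. These intervals decrease along every path. The lower endpoint changes only on entering a node of odd depth, where it is raised to the largest score of an earlier sibling if that score is higher. Siblings of odd depth share their upper endpoint.

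Let $\ell$ be a visited leaf, with $W_\ell=(A,B)$ and $A<B$.

**Case 1: $A=-\infty$.** Then $\ell$ is visited by a test whose threshold is below all values. That test has no miss and reads $b^{\lfloor h/2\rfloor}$ leaves.

**Case 2: $A$ is finite.** Let $w'$ be the first node on the path to $\ell$ whose lower endpoint is $A$. It has odd depth and an earlier sibling of score $A$. Let $w$ be the first such sibling. The lower endpoint of $W_w$ is less than $A$, and its upper endpoint is at least $B$. Since $x_w=-A$, the node $w$ is exact. Also $A+\delta\in W_\ell$, so the test at $A+\delta$ visits $\ell$. The part of that test below $w'$ is the sibling test TEST$(w',x_w-\delta)$.

Every leaf in Case 2 is thus read by one of the $b-1$ sibling tests attached to some exact node. Exactness at depth $d$ is determined by the data on which we conditioned. Taking expectations gives the bound on ALPHA-BETA.

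SCOUT calls itself only on records, so it makes at most $H^d$ calls at depth $d$ on average. Each call at an internal node runs $b-1$ sibling tests, and each call at a leaf reads that leaf. This gives the second bound. ∎

### A.2 Proof of Theorem 5.3

**Step 1: growth of $F_h$.** By induction, $f_h$ is nondecreasing in each argument, homogeneous of degree one, and subadditive. Put $U_h=f_h(1,0)$ and $L_h=f_h(0,1)$. Then
$$\max(pU_h,qL_h)\le f_h(p,q)\le\min\big(\max(p,q)F_h,\;pU_h+qL_h\big), \tag{6}$$
$$L_h=bU_{h-1},\qquad U_h=L_{h-1}+\sum_{j\ge2}f_{h-1}(c_j,a_j). \tag{7}$$

The number $F_{h+m}$ is the sum of $f_m(\Phi_{j_h}\circ\dots\circ\Phi_{j_1}(1,1))$ over all words $j_1\dots j_h$. So (6) gives
$$F_h\min(U_m,L_m)\le F_{h+m}\le F_hF_m .$$
In particular $F_m\le bF_{m-1}$, since $F_1=b$.

Let $a=\max_{j\ge2}a_j$ and $\theta=a/b$. Since $t>0$, a move other than the best is sometimes searched first, and it is then a record. Hence $\theta>0$. Using (7) and $c_j\ge a_j$, we get
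$$U_m\ge aF_{m-1}\ge\theta F_m,\qquad L_m=bU_{m-1}\ge b\theta F_{m-1}\ge\theta F_m .$$
Both bounds $U_m,L_m\ge\theta F_m$ also hold for $m=0$.

Thus $F_h$ is submultiplicative and $\theta F_h$ is supermultiplicative. By Fekete's lemma, $\rho$ exists and
$$\rho^h\le F_h\le\rho^h/\theta,\qquad \theta\rho^h\le U_h,\,L_h\le F_h. \tag{8}$$

**Step 2: bounds on $\rho$.** By (6) and (7),
$$bH\,U_{h-2}\le U_h\le t\,U_{h-1}+bH\,U_{h-2}.$$
Since $U_h=\Theta(\rho^h)$, this gives the two displayed bounds of the theorem. To prove $\rho>r$, we distinguish two cases.

*Case $c_2>0$.* Bound the term $j=2$ of (7) below by $a_2L_{h-1}=c_2L_{h-1}$, and the other terms by $c_jU_{h-1}$. This gives
$$U_h\ge(t-c_2)U_{h-1}+b(1+c_2)U_{h-2}.$$
Since $r<b$, we have $r^2=tr+b<(t-c_2)r+b(1+c_2)$. The positive characteristic root of this recurrence therefore exceeds $r$, and so does $\rho$.

*Case $c_2=0$.* Choose $j\ge3$ with $a_j>0$. We have $\Phi_2(c_j,a_j)=(a_j,0)$, whereas $\Phi_2(c_j,0)=(0,0)$. Expanding one level of (4) and using monotonicity in the other terms,
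$$f_{h-1}(c_j,a_j)\ge c_jU_{h-1}+a_jU_{h-2}.$$
Hence $U_h\ge tU_{h-1}+(b+a_j)U_{h-2}$, and again $\rho>r$.

**Step 3: the lower bound.** In the nested game with $k=\infty$, the sum of $\max(p_u,q_u)$ over the leaves is $F_h$. By Lemma 3.1, $I_{\rm AB}(h)\ge F_h\ge\rho^h$.

**Step 4: the upper bound.** Fix any tree, and put
$$\bar p_u=\sup_{s\le x_u}P_u(s),\qquad \bar q_u=\sup_{s\ge x_u}P_u(s).$$
We claim that $(\bar p_{uj},\bar q_{uj})\le\Phi_j(\bar p_u,\bar q_u)$ in each coordinate. We apply (2) in three cases.

- If $s\le\sigma_j$, then $s\le x_u$ and ranks $1,\dots,j-1$ all have score at least $s$. So $P_{uj}(-s)\le a_j\bar p_u$.
- If $\sigma_j\le s<x_u$, then $j\ge2$ and rank 1 has score at least $s$. So $P_{uj}(-s)\le c_j\bar p_u$.
- If $s\ge x_u$, then $P_{uj}(-s)\le\bar q_u$.

The first case covers all $-s\ge x_{uj}$, and the other two cover all $-s\le x_{uj}$. This proves the claim.

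The maps $\Phi_j$ are monotone and the root has $(\bar p,\bar q)=(1,1)$. Summing over the nodes of depth $d$,
$$R_d=\sum_uP_u(x_u)\le\sum_u\max(\bar p_u,\bar q_u)\le F_d\le\rho^d/\theta .$$
Proposition 5.2 and Lemma 5.1 now give $I_{\rm AB}(h)=O\big(\sum_{d\le h}\rho^dr^{h-d}\big)$. This is $O(\rho^h)$ because $r<\rho$. ∎

### A.3 Proof of Theorem 5.4

For uniform ordering, $\Phi_1(p,q)=(q,p)$, and $\Phi_j(p,q)=(\max(q,p/2),\,p/j)$ for $j\ge2$. We first show that
$$f_h(1,v)=U_h\quad\text{and}\quad f_h(v,1)=L_h\qquad\text{for }0\le v\le\tfrac12. \tag{9}$$
This is clear for $h=0$. For the induction step, note that $\Phi_1(1,v)=(v,1)$, that $\Phi_j(1,v)$ does not depend on $v$ for $j\ge2$, and that $\Phi_j(v,1)=(1,v/j)$ for all $j$.

Let $X_h,X'_h,Y_h,Y'_h$ be the values of $f_h$ at $(1,\frac23)$, $(\frac23,1)$, $(1,\frac34)$ and $(\frac34,1)$. For $b\ge3$, equations (4) and (9) and homogeneity give the following system, in which all right-hand sides are taken at height $h-1$:
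$$\begin{aligned}
U_h&=L+\tfrac12F+\tfrac12X+\tfrac{b-3}2U, & L_h&=bU,\\
F_h&=F+(b-1)U,\\
X_h&=X'+\tfrac23Y+\tfrac23(b-2)U, & X'_h&=X+(b-1)U,\\
Y_h&=Y'+\tfrac34X+\tfrac34(b-2)U, & Y'_h&=Y+(b-1)U.
\end{aligned}$$
The matrix of this system is nonnegative and irreducible, so $\rho$ is its Perron eigenvalue. Normalize the positive eigenvector by $U=1$. Then $L=b/\rho$ and $F=(b-1)/(\rho-1)$. Eliminating $X'$ and $Y'$ leaves
$$yX=\tfrac23Y+\tfrac{b-1}\rho+\tfrac23(b-2),\qquad yY=\tfrac34X+\tfrac{b-1}\rho+\tfrac34(b-2).$$
It follows that
$$(6y^2-3)X=(b-1)(6y+4)/\rho+(b-2)(4y+3).$$
Substituting into the equation for $U$ gives (5). The right-hand side of (5) is decreasing for $\rho\ge2$, and we know that $\rho>r>2$. This proves uniqueness.

For $b=2$, the system is $U_h=L+\frac12F$, $L_h=2U$, $F_h=F+U$. Its Perron eigenvalue satisfies $\rho=2/\rho+1/(2(\rho-1))$, which is the stated cubic.

Finally, $\rho>r$ and the upper bound in Theorem 5.3 give $\rho\sim b/2$. The last three terms of (5) then tend to $2$, $1$ and $2/3$. So $\rho=b/2+13/6+o(1)$, while $r=b/2+3/2+o(1)$. ∎

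### A.4 Proof of Theorem 5.5

**Part 1.** The upper bound follows from Proposition 5.2, Lemma 5.1 and $H<r$.

For the lower bound, take the tree with values $\pm1$ whose root has value $-1$, and in which each internal node of value $+1$ has exactly one child of value $-1$. SCOUT runs a sibling test on the second child it searches, and this is the test at threshold $0$. On this tree the two recurrences in the proof of Lemma 5.1 are equalities. That test therefore costs $\Omega(r^h)$.

**Part 2: ALPHA-BETA.** Consider the sum of $\max(p_u,q_u)$ over a level. Zeroing the smaller weights does not change it. Over the first $k$ levels it grows to $F_k\ge\rho^k$. Over each later block of $m\le k$ levels, it is multiplied by at least $\min(U_m,L_m)\ge\theta\rho^m$. Thus $I_{\rm AB}(h)\ge\theta^{h/k}\rho^h$. Together with Theorem 5.3, this gives $r_{\rm AB}=\rho$.

**Part 2: tests.** We show that any test, on any subtree of height $m$ and in any order, reads
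$$O\big((m+1)\,b^{k+m/2}\big) \tag{10}$$
leaves. Let $K_u$ be the convex hull of $I_u\cup J_u$. It contains $x_u$, and $-K_{uj}\subset K_u$.

Call $u$ *settled* if $s_u\notin K_u$. The descendants of a settled node are settled, and no miss occurs below it. Call $u$ *critical* if $s_u\in I_u\cup J_u$. The intervals given to the children of $u$ are, up to sign, disjoint subsets of $I_u\cup J_u$. Hence the critical nodes form a single path from the top of the subtree, possibly empty.

Let $u$ be a noncritical node with a zero weight. Its children are noncritical, and there are two cases.

- If $q_u=0$, then each child $j\ge2$ uses $A_j$ and $C_j$. So $-K_{uj}\subset I_u$, and that child is settled. Child 1 has $p_{u1}=0$.
- If $p_u=0$, then all children have $q_{uj}=0$.

These cases alternate, so $u$ has at most $b^{\lceil i/2\rceil}$ unsettled descendants $i$ levels below it. Every path meets a node with a zero weight within $k$ levels. An arbitrary noncritical node therefore has at most $b^{k+\lceil i/2\rceil}$ unsettled descendants $i$ levels below it.

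At each level at most $b$ nodes branch off the critical path. Summing a geometric series, level $i$ of the subtree contains $O(b^{k+i/2})$ unsettled nodes. Every visited leaf is either unsettled or belongs to the subtree of a topmost settled node. There are $O(b^{k+i/2})$ topmost settled nodes at level $i$, and each costs at most $b^{\lceil(m-i)/2\rceil}$. Summing over $i$ proves (10).

The root value is one of at most $2(2b-1)^h$ known numbers, so bisection needs $O(h)$ tests. Its cost is $b^{h/2+o(h)}$. Inserting (10) into Proposition 5.2 gives the bound on SCOUT. Every correct algorithm reads at least $b^{\lfloor h/2\rfloor}$ leaves [8], which gives the matching lower bounds. Finally, $H_7<\sqrt7$, and $\sqrt b-H_b$ increases for $b\ge7$. ∎

### A.5 Proof of Theorem 6.1

During a test, the *gap* of a node $u$ at depth $d$ is $z=(x_u-s_u)/\gamma^d$. A child with loss $\xi$ has gap $(\xi-z)/\gamma$. The law of the test below a node thus depends only on its gap and height. For $z\ne0$, ties almost surely do not occur. To define the counts below, we extend the tree to infinite depth.

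**Step 1: a renewal structure.** A miss is a visited child, of a node with gap $z>0$, whose loss exceeds $z$. Whether a child is visited does not depend on its own loss, once we know that it is not special. Since the exponential law is memoryless, the gap of a miss is distributed as $\xi/\gamma$, whatever happened above it.

The *skeleton* of a node consists of that node and its descendants that are visited without passing through a new miss. It has at most $b^{\lceil i/2\rceil}$ nodes at level $i$. Starting from gap $z$, let $g_j(z)$ be the expected number of misses at level $j$ whose parent is in the skeleton. Then
$$g_j(z)\le b^{j/2+1}. \tag{11}$$

Put $\nu_j=\mathbb E\,g_j(\xi/\gamma)$. Let $e_d$ be the expected number of misses $d$ levels below a miss, with $e_0=1$. Let $M_d(z)$ be the expected number of misses $d$ levels below a node of gap $z$. Splitting each path at its first miss gives
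$$e_d=\sum_{j=1}^d\nu_je_{d-j},\qquad M_d(z)=\sum_{j=1}^dg_j(z)\,e_{d-j}. \tag{12}$$

**Step 2: the rate $\lambda$.** We first show that $\sum_j\nu_jb^{-j/2}=\infty$ when $\gamma=1$.

The skeleton of a high node contains exactly $b^i$ high nodes at level $2i$. Choose a random line of them by moving to the visited low child, then to a uniformly random child, and repeating. Their gaps form a Markov chain
$$Z_{i+1}=Z_i-\eta_i+\eta_i'>0,$$
where $\eta_i$ and $\eta_i'$ are the losses of the two moves.

Let $\eta_i^0$ be the loss of the first child searched at the $i$-th high node. The variables $\eta^0_i$ and $\eta'_i$ are all independent and have the same law. If that first child is not a miss, then $\eta_i=\eta_i^0$. Until some first child is a miss, $Z_i$ therefore follows a symmetric nondegenerate random walk. Such a walk almost surely becomes negative, which $Z_i$ cannot do.

So from any starting gap, some first child is almost surely a miss. By the Markov property this happens infinitely often. Consequently
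$$\sum_i\nu_{2i+1}b^{-i}\ge\sum_i\Pr[\text{the first child at step }i\text{ is a miss}]=\infty .$$

Each $\nu_j$ is the expectation of a bounded function of the signs of finitely many gaps. For fixed losses, these gaps are continuous in $\gamma$, and they are almost surely nonzero at $\gamma=1$. So $\nu_j$ is continuous at $\gamma=1$. Considering a large partial sum, we obtain $\gamma_0<1$ such that $\sum_j\nu_jb^{-j/2}>1$ for all $\gamma\in(\gamma_0,1)$.

Fix such a $\gamma$. By (11), there is a unique $\lambda>\sqrt b$ with $\sum_j\nu_j\lambda^{-j}=1$. The distribution $(\nu_j\lambda^{-j})$ has finite mean and positive mass at $j=1$. By (12), its renewal sequence is $e_d\lambda^{-d}$. The renewal theorem [5] states that this sequence converges to the reciprocal of the mean. Hence $e_d=\Theta(\lambda^d)$.

**Step 3: TEST and SCOUT.** By (11) and (12), $M_d(z)=O(\lambda^d)$ uniformly in $z\neq0$. Every visited leaf lies in the skeleton of the root or of its last miss. A test of height $m$ therefore has expected cost
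$$b^{\lceil m/2\rceil}+\sum_{d=1}^mM_d(z)\,b^{\lfloor(m-d)/2\rfloor}=O(\lambda^m)$$
at most, uniformly in $z\ne0$. Its cost is at least $M_m(z)$. This is $\Omega(\lambda^m)$, because $g_1(z)>0$ for $z>0$ and $g_2(z)>0$ for $z<0$.

Siblings almost surely have distinct values, so Proposition 5.2 applies with $\tau_m=O(\lambda^m)$. For $b\ge7$ we have $H_b<\sqrt b<\lambda$, and thus $I_{\rm SCOUT}(h)=O(\lambda^h)$. Conversely, with probability $1/b$ the first child searched at the root is special. SCOUT then tests the second child with gap $\xi/\gamma$, at expected cost at least $e_{h-1}$.

**Step 4: ALPHA-BETA.** By (1), a special child is almost surely exact if and only if its parent is exact. So $R_{d+1}-R_d$ is the expected number of exact nonspecial nodes at depth $d+1$.

Let $w$ be a nonspecial child of a node $u$ of depth $d$. Condition on the orders and on all values down to depth $d+1$ other than $x_w$. This fixes the interval $E=-(\alpha_w,\beta_w)$. At a point $s<x_u$, the score $\sigma$ of $w$ has density
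$$\gamma^{-d}e^{-(x_u-s)/\gamma^d}=\gamma^{-d}\Pr[\sigma<s].$$
The node $w$ is exact when $\sigma\in E$. By Lemma 2.1, it is a miss of the test with $s_u=s$ exactly when $s\in E$, $s<x_u$ and $\sigma<s$. Therefore
$$\Pr[w\text{ is exact}]=\gamma^{-d}\int_{\mathbb R}\Pr[w\text{ is a miss of the test with }s_u=s]\,ds .$$
The gap at the root is $\pm s$. Summing over $w$ gives the identity
$$R_{d+1}-R_d=\gamma^{-d}\int_{\mathbb R}M_{d+1}(z)\,dz. \tag{13}$$

It remains to estimate the integral. From the root player's point of view, a miss and its parent lie on opposite sides of the threshold. So the losses on the path to a miss sum to more than $|z|$. Since $\mathbb E\,e^{\xi/2}=2$, Markov's inequality gives $g_j(z)\le(2b)^je^{-|z|/2}$.

Use this bound for $|z|>2j\ln(2b)$ and (11) elsewhere. We get $\int g_j=O(j\,b^{j/2})$. Also $\int g_1>0$. Since $\lambda>\sqrt b$, equation (12) gives $\int M_d=\Theta(\lambda^d)$, and (13) then gives $R_d=\Theta((\lambda/\gamma)^d)$.

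Proposition 5.2 finally yields
$$\Omega\big((\lambda/\gamma)^h\big)=R_h\le I_{\rm AB}(h)=O\Big(\sum_{d\le h}(\lambda/\gamma)^d\lambda^{h-d}\Big)=O\big((\lambda/\gamma)^h\big),$$
where the last step uses $\gamma<1$. ∎
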